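# The Local Order of LTI Distributed Controllers: A Cut Condition and n/m + O(1) Further States per Node Suffice on Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear time-invariant (LTI) plant of order $n$ is to be stabilized by $m$ LTI controllers. Each has its own inputs and outputs and reads, once per time step, the states of its neighbors in a given directed graph. Designs based on distributed observers keep an estimate of the whole plant state at every node. We ask how few states per node are needed. The classical fixed-mode test gives a lower bound $\kappa$, determined by ranks and cuts. For every strongly connected graph and every stabilizable and detectable plant, we prove that $\kappa+\lceil n/m\rceil+7$ states per node suffice. The least local order is therefore determined up to an additive constant whenever $n=O(m)$. If, in addition, $n\le m$ and the unstable eigenvalues have geometric multiplicity one, nine states per node suffice. On every strongly connected graph, some plant with $\kappa=1$ requires at least $n/m$ states at some node. On an arbitrary directed graph, we prove that $8n$ states per node suffice, regardless of $m$, whenever a stabilizing LTI distributed controller exists.

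## I. Introduction

Take a discrete-time LTI plant with $m\ge2$ channels,

$$x(k+1)=Ax(k)+\sum_{i=1}^m B_iu_i(k),\qquad y_i(k)=H_ix(k),\qquad x(k)\in\mathbb R^n, \tag{1}$$

and a directed graph $\mathcal G=(\mathbb V,\mathbb E)$ on $\mathbb V=\{1,\dots,m\}$. Node $i$ measures $y_i$, applies $u_i$, and runs an LTI controller whose state its out-neighbors can read. Any of the $B_i$ and $H_i$ may be zero. We call the dimension of a node's state its *local order*.

Park and Martins [1] characterized when every node can reconstruct $x$, a property they call omniscience, and used it to build stabilizing controllers. Their case for distributed schemes rests on savings in memory and communication, but they leave the question of order aside.

**The goals of this paper** are **(i)** to bound from both sides the least local order at which (1) can be stabilized over $\mathcal G$, and **(ii)** to construct controllers that attain the upper bounds. **The difficulties** are that **(i)** the classical construction of a decentralized compensator concentrates its states at one node, and **(ii)** states held at different nodes are reached with different delays, so they cannot simply be treated as the state of one compensator.

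### A. Motivation

*1) Replicated vs Pooled Memory.* Suppose that the plant consists of $m$ coupled subsystems of bounded size, so that $n$ is proportional to $m$. If every node estimates $x$, the local order grows like $m$ and the total order like $m^2$. A centralized controller needs only $n$ states. If the nodes could share those states, each would need a constant number. We show that such sharing is possible on every strongly connected graph.

*2) Existence vs Order.* Fixed-mode theory decides whether a stabilizing controller of *some* order exists. With prescribed orders, the problem becomes one of structured static output feedback, and the fixed-mode test is only necessary. We show that, on a strongly connected graph, orders that pass the test become sufficient once each is increased by $\lceil n/m\rceil+7$.

### B. Contribution of This Work

**(i)** For strongly connected graphs and stabilizable, detectable plants, the least local order lies between $\kappa$ and $\kappa+\lceil n/m\rceil+7$. The compensator's states may be divided among the nodes in any even amounts, including among nodes with no sensor or actuator (Theorem 3.2).

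**(ii)** The coefficient of $n/m$ cannot be lowered in the worst case, on any strongly connected graph (Proposition 3.3).

**(iii)** For arbitrary directed graphs, local order $8n$ suffices whenever LTI distributed stabilization is possible. In the worst case this is optimal up to the factor 8 (Theorem 3.4).

The central tool is Theorem 5.6. It shows that small filters placed behind unequal delays can jointly approximate one large filter of sufficiently high relative degree. The number of states lost depends only on a bound on the delays.

### C. Paper Organization

Section II states the problem and reviews earlier work. Section III gives the results, and Section IV applies them to in-network stabilization. Section V proves the main theorem, and Section VI concludes. The appendices prove Proposition 3.3 and Theorem 3.4.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
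| $\mathbb N_i$ | Node $i$ together with all $j$ such that $(j,i)\in\mathbb E$ |
| $\mathbb J^c$ | The complement of $\mathbb J\subseteq\mathbb V$ |
| $\partial\mathbb J$ | The nodes of $\mathbb J$ that have an edge into $\mathbb J^c$ |
| $B_{\mathbb J},\ H_{\mathbb J}$ | The $B_i$ side by side and the $H_i$ stacked, for $i\in\mathbb J$; $B=B_{\mathbb V}$ and $H=H_{\mathbb V}$ |
| $\operatorname{diam}\mathcal G$ | The largest directed distance in a strongly connected graph; it is at most $m-1$ |
| $\rho$ | A prescribed decay rate in $(0,1]$ |
| $\Omega$ | The complex numbers of modulus at least $\rho$ |

An eigenvalue is *unstable* if it lies in $\Omega$. The words *stabilizing*, *stabilizable* and *detectable* refer to this region. The choice $\rho=1$ gives the usual notions.

### B. The Class of LTI Distributed Controllers and Main Problem

We study the state-sharing controllers of [1, Section IV]:

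$$\begin{aligned}\xi_i(k+1)&=\sum_{j\in\mathbb N_i}\mathbf S_{ij}\xi_j(k)+\mathbf Q_iy_i(k),\\ u_i(k)&=\sum_{j\in\mathbb N_i}\mathbf P_{ij}\xi_j(k)+\mathbf K_iy_i(k),\end{aligned}\qquad \xi_i(k)\in\mathbb R^{q_i}. \tag{2}$$

The gains are real and may depend on the link, as they do in the construction of [1]. Orders $q_i=0$ are allowed. An order can always be raised by adding idle states, which contribute only zero eigenvalues.

**Definition 2.1 (Least Local Order).** A controller (2) is *stabilizing* if the state matrix of the closed loop (1)–(2) has no unstable eigenvalue. We write $q^\star$ for the minimum of $\max_iq_i$ over all stabilizing controllers.

---

***Problem:*** Given (1) and $\mathcal G$, find lower and upper bounds on $q^\star$, and construct a stabilizing controller that meets the upper bound.

---

### C. Comparative Review of Related Work

The observer of [1] was refined in [2], [3], where $m-1$ augmented states in total suffice on a strongly connected graph. Observers without augmentation appear in [4], and reduced-order observers in [5].

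The closest work on control is that of Liu, Wang, Fullmer and Morse [6]. For controllable and observable plants on strongly connected graphs, their observer-based design attains any decay rate with $n$ states at each node and $m-1$ more at one node. They also give an observer-free design, in which shared states remove the fixed modes and classical decentralized theory [9], [11] then supplies a compensator. The designs in [7], [8] also exchange estimates of the plant state.

The Wireless Control Network [12] proposes that a network of nodes with very little memory should itself be the controller, with gains sought numerically. The topological guarantees in [13] rely on stabilizing compensators at the actuators.

**Comparison with the present results.** The necessary condition used here is the test of Anderson and Clements [10], applied to the plant extended by the controller states. This use of the test is due to earlier work, in particular [6], which also treats graphs that are not strongly connected. See [13], [14] for its interpretation through cuts. We claim no novelty for that condition or for the existence criterion in Theorem 3.4. Our contribution is the bounds on the order. To our knowledge, earlier general guarantees gave neither a local order that decreases like $n/m$ nor, for discrete-time plants on arbitrary directed graphs, one independent of $m$.

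We use several familiar devices: broadcast and aggregation along trees, parallel and cascade realizations, and pole placement by a Bézout identity. The discriminant argument in Lemma 5.3 parallels [1, Theorem 5.6]. Making selected modes unobservable is a technique of output-feedback pole assignment [15]. The threshold in Theorem 5.6 is chosen as in the cycle lemma [16]. Appendix II uses the decomposition of Corfmat and Morse [11].

## III. Main Result

**Definition 3.1 (Cut Condition).** For $\mathbb J\subseteq\mathbb V$ and $\lambda\in\mathbb C$, let

$$\Delta_{\mathbb J}(\lambda)=n-\operatorname{rank}\begin{pmatrix}A-\lambda I&B_{\mathbb J}\\ H_{\mathbb J^c}&0\end{pmatrix}.$$

A vector $c=(c_1,\dots,c_m)$ of nonnegative integers satisfies the *cut condition* if

$$\sum_{j\in\partial\mathbb J}c_j\ \ge\ \Delta_{\mathbb J}(\lambda)\qquad\text{for all }\mathbb J\subseteq\mathbb V\text{ and }\lambda\in\Omega. \tag{3}$$

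The cases $\mathbb J=\emptyset$ and $\mathbb J=\mathbb V$ say that the plant is detectable and stabilizable. If these hold and $\mathcal G$ is strongly connected, let $\kappa$ be the least nonnegative integer such that $(\kappa,\dots,\kappa)$ satisfies (3). Every other set $\mathbb J$ then has $\partial\mathbb J\neq\emptyset$, and $\Delta_{\mathbb J}(\lambda)\le\dim\ker(A-\lambda I)$. Hence $\kappa$ is at most the largest geometric multiplicity of an unstable eigenvalue.

---

**Theorem 3.2 (Local Order on Strongly Connected Graphs).** Let $\mathcal G$ be strongly connected.

**(i)** The orders of every stabilizing controller (2) satisfy the cut condition.

**(ii)** Let $c$ satisfy the cut condition, and let $\mu_1,\dots,\mu_m$ be any even nonnegative integers with

$$\sum_{i}\mu_i>n+4\operatorname{diam}\mathcal G. \tag{4}$$

Then there is a stabilizing controller with orders $q_i=c_i+2+\mu_i$, in which other nodes read at most $c_i+2$ of the states of node $i$.

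**(iii)** For every stabilizable and detectable plant,

$$\kappa\ \le\ q^\star\ \le\ \kappa+\lceil n/m\rceil+7 .$$

---

A total of $n$ states, and a further term proportional to the diameter, cannot be avoided in general.

**Proposition 3.3.** For every strongly connected $\mathcal G$ and every $n\ge1$, there is a controllable and observable plant of order $n$, with $\kappa=1$, for which every stabilizing controller (2) satisfies

$$\sum_iq_i\ \ge\ n+\operatorname{diam}\mathcal G-1 .$$

Without strong connectivity, the local order can still be made independent of the size of the network.

**Theorem 3.4 (Arbitrary Directed Graphs).** A stabilizing controller (2) exists if and only if $\Delta_{\mathbb J}(\lambda)\le0$ for all $\lambda\in\Omega$ and all $\mathbb J$ with $\partial\mathbb J=\emptyset$. In that case $q^\star\le8n$.

**Remark 3.5.** The hypotheses of [1, Proposition 4.1], stabilizability of the plant and detectability from every source component, imply this criterion. Indeed, if $\partial\mathbb J=\emptyset$ and $\mathbb J\ne\mathbb V$, then $\mathbb J^c$ contains a source component.

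The bound $8n$ is optimal up to its constant on every graph with an edge $(i,j)$, $i\neq j$. Take $A=H_i=B_j=I_n$, with all other input and output matrices zero. The criterion holds, and Lemma 5.2 below, with $\mathbb J=\{i\}$, forces $q_i\ge n$.

***Example.*** Let $\mathcal G$ be the directed ring $1\to2\to\cdots\to2n\to1$, and let $A=2I_n$. Each state has one scalar sensor and one scalar actuator.

- Put the sensors at nodes $1,\dots,n$ and the actuators at the other nodes. The set $\mathbb J=\{1,\dots,n\}$ gives $\kappa=n$, so $n\le q^\star\le n+8$.
- Put the sensor of state $i$ at node $2i-1$ and its actuator at node $2i$. Now $\Delta_{\mathbb J}(2)$ is at most the number of states whose sensor is in $\mathbb J$ and whose actuator is not. This is at most $|\partial\mathbb J|$, so $q^\star\le9$ for every $n$.

### A. Additional properties and limitations

**(i)** For a controllable and observable plant on a strongly connected graph, every decay rate is attainable with local order $g+\lceil n/m\rceil+7$, where $g$ is the largest geometric multiplicity of an eigenvalue of $A$.

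**(ii)** If only some coordinates of each $\xi_i$ are transmitted, the numbers of transmitted coordinates must themselves satisfy (3); see the proof of Lemma 5.2. Some node must therefore send at least $\kappa$ scalars per step. In the design of Theorem 3.2(iii), no node sends more than $\kappa+2$.

**(iii)** Fix a strongly connected graph and $1\le\kappa_0\le n$. Among plants of order at most $n$ with $\kappa\le\kappa_0$, the largest $q^\star$ lies between $\max\{\kappa_0,n/m\}$ and $\kappa_0+\lceil n/m\rceil+7$. The lower bound follows from Proposition 3.3 and the plant in Remark 3.5.

**(iv)** The lower bounds concern LTI controllers. Time-varying feedback can circumvent fixed modes [18].

**(v)** The design is centralized and uses small parameters, so its gains may be very large. We make no claim about robustness margins or noise amplification. We prescribe the decay rate, whereas [6] assigns the spectrum exactly.

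## IV. Application to In-Network Stabilization

The next proposition gives a guarantee of the kind sought in [12], [13]. No node acts as a dedicated controller, and the stated order includes all dynamics at the actuators.

**Proposition 4.1.** Let the plant be stabilizable and detectable, and let $\mathcal G$ be strongly connected. Suppose that every unstable eigenvalue has geometric multiplicity at most $g$, and that one of the following holds:

**(i)** $g=1$.

**(ii)** Each $H_i$ has rank at most one, and $\mathcal G$ remains strongly connected after the removal of any set of fewer than $g$ nodes.

Then there is a stabilizing controller in which every node has at most $\lceil n/m\rceil+8$ states and transmits at most three scalars per step.

*Proof.* It suffices to show that $\kappa\le1$. Under (i) this was noted after Definition 3.1. Under (ii), let $\emptyset\ne\mathbb J\ne\mathbb V$ and $\lambda\in\Omega$. If $\partial\mathbb J\ne\mathbb J$, then $\partial\mathbb J$ separates $\mathbb J\setminus\partial\mathbb J$ from $\mathbb J^c$, so $|\partial\mathbb J|\ge g\ge\Delta_{\mathbb J}(\lambda)$. If $\partial\mathbb J=\mathbb J$, note that $A-\lambda I$ stacked on $H$ has rank $n$. Deleting $H_{\mathbb J}$ lowers this rank by at most $|\mathbb J|$, so again $\Delta_{\mathbb J}(\lambda)\le|\partial\mathbb J|$. ∎

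**Proposition 4.2.** Theorems 3.2 and 3.4 and Proposition 4.1 remain true in continuous time, with derivatives in place of shifts in (1)–(2) and with $\Omega$ the closed right half-plane.

*Proof.* For large $\sigma>0$, an eigenvalue $\lambda$ of $A$ satisfies $|1+\lambda/\sigma|\ge1$ exactly when $\operatorname{Re}\lambda\ge0$. The discrete-time plant $(I+A/\sigma,\,B/\sigma,\,H)$ with $\rho=1$ therefore has the same cut condition.

Match its controller $(\mathbf S,\mathbf Q,\mathbf P,\mathbf K)$ with the continuous-time controller $(\sigma(\mathbf S-I),\sigma\mathbf Q,\mathbf P,\mathbf K)$, which has the same orders and links. The closed-loop matrices are $M$ and $\sigma(M-I)$. If $M$ is Schur stable, then $\sigma(M-I)$ is Hurwitz. Conversely, a given Hurwitz closed loop corresponds to a Schur stable $M$ for all large $\sigma$. ∎

## V. Proof of Main Theorem

The controller has three parts. The $c_i$ states make the unstable eigenvalues simple (Lemmas 5.2 and 5.3). Two further states per node form a scalar loop that sees every unstable mode, and in which $\sum_ic_i$ stable modes are hidden (Lemma 5.4). The $\mu_i$ private states jointly act as a compensator for that loop (Lemma 5.5 and Theorem 5.6).

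### A. Useful Results on Fixed Modes

**Proposition 5.1** ([10]; see also [1, Proposition 5.9])**.** Let $\tilde A$ be of size $\tilde n$. A number $\lambda\in\mathbb C$ is an eigenvalue of $\tilde A+\sum_i\tilde B_i\tilde K_i\tilde H_i$ for all real $\tilde K_i$ if and only if, for some $\mathbb J\subseteq\mathbb V$,

$$\operatorname{rank}\begin{pmatrix}\tilde A-\lambda I&\tilde B_{\mathbb J}\\ \tilde H_{\mathbb J^c}&0\end{pmatrix}<\tilde n .$$

Fix orders $c$, and put $\bar c=\sum_ic_i$. Let $\theta$ collect the entries of all gains in (2) with these orders. The closed-loop matrix and its characteristic polynomial are

$$M(\theta)=\begin{pmatrix}A+B\mathbf KH&B\mathbf P\\ \mathbf QH&\mathbf S\end{pmatrix},\qquad\chi(z;\theta)=\det(zI-M(\theta)).$$

Each entry of $\theta$ enters $M$ through a matrix of rank at most one. Hence $\chi$ is affine in each entry separately.

**Lemma 5.2.** On any directed graph, $c$ satisfies the cut condition if and only if no $\lambda\in\Omega$ is an eigenvalue of $M(\theta)$ for all $\theta$.

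*Proof.* Apply Proposition 5.1 with state $(x,\xi)$ and $\tilde A=\operatorname{diag}(A,0)$. Channel $i$ sets $u_i(k)$ and $\xi_i(k+1)$. It reads $y_i$ and the $\xi_j$ with $j\in\mathbb N_i$.

After permuting and deleting repeated rows, the test matrix splits into the matrix of Definition 3.1 and one block for each scalar coordinate of each $\xi_j$. This block consists of the entry $-\lambda\ne0$, bordered by a unit column if $j\in\mathbb J$ and by a unit row if some node of $\mathbb J^c$ reads the coordinate. Its rank is two if both borders occur, that is, if $j\in\partial\mathbb J$. Otherwise its rank is one. The total rank is therefore

$$n-\Delta_{\mathbb J}(\lambda)+\bar c+\sum_{j\in\partial\mathbb J}c_j,$$

which is at least $n+\bar c$ exactly when (3) holds.

If a coordinate may be read only by its own node, its block never has both borders. This proves property (ii) of Section III-A. ∎

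**Lemma 5.3.** If $c$ satisfies the cut condition, then for all $\theta$ outside a proper algebraic set, every unstable eigenvalue of $M(\theta)$ is algebraically simple.

*Proof.* Factor $\chi=\varphi(z)\psi(z;\theta)$ in $\mathbb R[z,\theta]$, where $\varphi$ collects the irreducible factors that do not involve $\theta$. By Lemma 5.2, $\varphi$ has no root in $\Omega$.

A repeated irreducible factor of $\psi$ would give $\chi$ degree at least two in some entry of $\theta$. So $\psi$ is squarefree, and it may be taken monic in $z$. If $\psi=1$ we are done. Otherwise its discriminant in $z$ is a nonzero polynomial in $\theta$, and wherever it does not vanish the roots of $\psi$ are simple. ∎

### B. Reduction to a Scalar Loop

Let $\mathcal G$ be strongly connected, and put $D=2\operatorname{diam}\mathcal G$. Let $h_i^+$ be the distance from node 1 to node $i$, and $h_i^-$ the distance from $i$ to 1. The round-trip delay of node $i$ is $t_i=h_i^++h_i^-\le D$.

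For $i\ne1$, let $\operatorname{prev}(i)$ precede $i$ on a shortest path from 1. Let $\operatorname{next}(i)$ follow $i$ on a shortest path to 1.

Node $i$ runs its part of a controller with orders $c$ and gains $\theta$, whose state we now call $\zeta_i$. It also holds two scalars $\alpha_i,\beta_i$ and a private, strictly proper scalar filter $C_i(z)$ with input $v_i$ and output $o_i$. Given real vectors $f_i,l_i,l_i'$, it computes

$$\begin{aligned}
\sigma_i(k)&=l_i^Ty_i(k)+l_i'^{\,T}\zeta_i(k)+o_i(k)+\sum_{j:\ \operatorname{next}(j)=i}\alpha_j(k),&\quad\alpha_i(k+1)&=\sigma_i(k),\\
v_1(k)&=\sigma_1(k),\qquad v_i(k)=\beta_{\operatorname{prev}(i)}(k)\ \ (i\ne1),&\beta_i(k+1)&=v_i(k),
\end{aligned}\tag{5}$$

and it adds $f_iv_i(k)$ to $u_i(k)$. Each of these quantities is a linear function of $y_i(k)$ and the current states in $\mathbb N_i$. The whole controller therefore has the form (2), and other nodes read only $\zeta_i,\alpha_i,\beta_i$.

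Open the connection $v_1=\sigma_1$ and regard $v_1$ as an input. The transfer function from $v_1$ to $\sigma_1$ is $T(z)+\sum_iz^{-t_i}C_i(z)$, where

$$T(z)=L(z)(zI-M(\theta))^{-1}F(z),$$

$$F(z)=\begin{pmatrix}\sum_iz^{-h_i^+}B_if_i\\0\end{pmatrix},\qquad L(z)\begin{pmatrix}x\\ \zeta\end{pmatrix}=\sum_iz^{-h_i^-}\big(l_i^TH_ix+l_i'^{\,T}\zeta_i\big).$$

The open-loop state matrix is block triangular, with nilpotent blocks for $\alpha$ and $\beta$. Let $\delta(z)$ be the product of the characteristic polynomials of the filters. Closing the loop is a rank-one update, so the full closed-loop characteristic polynomial is

$$z^{2m}\,\chi(z;\theta)\,\delta(z)\Big(1-T(z)-\sum_iz^{-t_i}C_i(z)\Big). \tag{6}$$

This identity does not require any realization to be minimal.

**Lemma 5.4.** Let $c$ satisfy the cut condition. There are real $\theta,f,l,l'$ such that

$$\chi(z;\theta)=\pi(z)a(z),\qquad T(z)=\frac{b(z)}{z^Da(z)},$$

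where $\pi,a,b$ are real polynomials with the following properties:

- $\pi$ has no root in $\Omega$;
- $a$ is monic of degree $n$, and $\deg b<n+D$;
- $a$ and $b$ have no common root in $\Omega$.

*Proof.* Choose distinct numbers $\omega_1,\dots,\omega_{\bar c}\in(0,\rho)$ that are not eigenvalues of $A$. Let $\theta^0$ have $\mathbf S=\operatorname{diag}(\omega_j)$ and all other gains zero. For $\theta$ near $\theta^0$, the matrix $M(\theta)$ has simple real eigenvalues $\omega_j(\theta)\in(0,\rho)$. They have real eigenvectors $e_j(\theta)$ that tend to the coordinate vectors of $\zeta$ as $\theta\to\theta^0$. Put $\pi=\prod_j(z-\omega_j(\theta))$ and $a=\chi/\pi$.

*Hiding the added modes.* The $\bar c$ equations $L(\omega_j(\theta))\,e_j(\theta)=0$ are linear in $(l,l')$. As $\theta\to\theta^0$, the coefficient matrix of $l'$ tends to an invertible diagonal matrix, and that of $l$ tends to zero. The equations are therefore solved by $l'=\Lambda(\theta)l$, where $\Lambda(\theta)\to0$. We tie $l'$ to $l$ in this way.

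*Keeping the unstable modes visible.* We claim that, for $\theta$ close enough to $\theta^0$, the linear form $l\mapsto L(\lambda)e$ is nonzero for every unstable eigenvalue $\lambda$ of $M(\theta)$ and every corresponding unit eigenvector $e$.

Otherwise, take a sequence of counterexamples with $\theta\to\theta^0$, and pass to a subsequence along which $(\lambda,e)$ converges. The limit is an eigenpair of $M(\theta^0)$ with $\lambda\in\Omega$. Hence $e=(x,0)$, with $x\neq0$ and $Ax=\lambda x$. Since $\Lambda(\theta)\to0$, the limiting form is $l\mapsto\sum_i\lambda^{-h_i^-}l_i^TH_ix$. It vanishes identically, so $Hx=0$, which contradicts detectability.

The same argument, using stabilizability, shows that $f\mapsto\tilde e^TF(\lambda)$ is nonzero for every left eigenvector $\tilde e$ of an unstable eigenvalue.

*Conclusion.* By Lemma 5.3, we may fix such a $\theta$ for which the unstable eigenvalues are simple. Choose real $l$ and $f$ outside the finitely many proper subspaces on which these forms vanish.

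At a simple nonzero eigenvalue $\lambda$, the residue of $T$ is

$$\frac{(L(\lambda)e)\,(\tilde e^TF(\lambda))}{\tilde e^Te}.$$

So $T$ has a pole at every unstable eigenvalue and no pole at any $\omega_j(\theta)$. Since $z^D\pi aT$ is a polynomial, it follows that $b=z^DaT$ is a polynomial that does not vanish at any root of $a$ in $\Omega$. The degree bound holds because $T$ is strictly proper. ∎

### C. Pooling Filters with Unequal Delays

Partial fractions split a large filter into small ones. Unequal delays leave an error with a finite impulse response. The next lemma approximates that error by first-order filters.

**Lemma 5.5.** Let $0\le\tau\le D$ be an integer, and let integers $t(s)$ with $\tau\le t(s)\le s$ be given for $s=\tau,\dots,D-1$. Let $\Phi(z)=\sum_{j=\tau}^{D-1}\phi_jz^{-j-1}$ have real coefficients. For every $\varepsilon>0$ there are real $r_s,p_s$, with $|p_s|<\rho$, such that

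$$\sup_{z\in\Omega}\Big|\Phi(z)-\sum_{s=\tau}^{D-1}z^{-t(s)}\frac{r_s}{z-p_s}\Big|<\varepsilon .$$

*Proof.* The case $\tau=D$ is empty. Otherwise, define a square matrix $Y$, indexed by $j,s\in\{\tau,\dots,D-1\}$, by

$$Y_{js}=\bar p_s^{\,j-t(s)}\ \text{ if }j\ge t(s),\qquad Y_{js}=0\ \text{ otherwise}.$$

In $\det Y$, the nonzero terms from different permutations are different monomials in $\bar p$. The identity permutation gives a nonzero term because $t(s)\le s$. We may therefore fix $\bar p_s\in(0,1)$ with $Y$ invertible.

For small $\eta>0$, solve $Y\bar r=(\eta^{-j}\phi_j)_j$, so that $\bar r=O(\eta^{1-D})$. Put $p_s=\eta\bar p_s$ and $r_s=\eta^{t(s)}\bar r_s$. In the sum of the filters, the coefficient of $z^{-j-1}$ is

$$\eta^j\sum_{s:\ t(s)\le j}\bar r_s\,\bar p_s^{\,j-t(s)} .$$

This is zero for $j<\tau$ and equals $\phi_j$ for $\tau\le j<D$. For $j\ge D$ it is $O(\eta^{j+1-D})$, uniformly in $j$. The error on $\Omega$ is therefore $O(\eta)$. ∎

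**Theorem 5.6 (Pooling).** Let $t_i\in\{0,\dots,D\}$, and let $\mu_i$ be even nonnegative integers. There are an integer $\tau\in[0,D]$ and an even integer $\nu\ge\sum_i\mu_i-D-1$ with the following property.

Let $d$ be a real, monic, squarefree polynomial of degree $\nu$ with $d(0)\ne0$. Let $R=N/(z^Dd)$, where $N$ is real and $\deg N\le D+\nu-\tau-1$. Then for every $\varepsilon>0$ there are real, strictly proper filters $C_i$, of orders at most $\mu_i$, such that:

**(P1)** The product of their characteristic polynomials is $d\,\delta'$, where $\delta'$ has no root in $\Omega$.

**(P2)** The function $R-\sum_iz^{-t_i}C_i$ has no pole in $\Omega$ and has modulus less than $\varepsilon$ there.

*Proof.* *Choice of $\tau$.* Let $\tau$ minimize

$$G(s)=\sum_{i:\ t_i<s}\mu_i-s$$

over $s=0,\dots,D$. The inequalities $G(\tau)\le G(0)=0$ and $G(s+1)\ge G(\tau)$ give

$$\sum_{i:\ t_i<\tau}\mu_i\le\tau,\qquad\sum_{i:\ \tau\le t_i\le s}\mu_i\ge s-\tau+1\quad(\tau\le s<D). \tag{7}$$

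*Allocation of states.* Nodes with $t_i<\tau$ receive no filter. List the other nodes in order of increasing $t_i$. Assign the indices $s=\tau,\dots,D-1$ to them in order, giving each node $\mu_i$ indices before moving to the next, until the indices run out. By (7), every $s$ is assigned to a node whose delay $t(s)$ satisfies $\tau\le t(s)\le s$.

Reserve one state for each index. At most $\tau$ states were discarded and $D-\tau$ are reserved, so at least $\sum_i\mu_i-D$ remain. At most one node has an odd remainder. Round it down, call the resulting even remainders $\nu_i$, and put $\nu=\sum_i\nu_i$.

*The poles of $R$.* Factor $d=\prod_id_i$ into real monic polynomials of the even degrees $\nu_i$. They are coprime to one another and to $z$. Hence $R=R_0+\sum_iR_i$, where $R_i$ is strictly proper with denominator $d_i$ and $R_0$ is a combination of $z^{-1},\dots,z^{-D}$.

Let $C_i'$ be the strictly proper part of $z^{t_i}R_i$. It has denominator $d_i$, and $R_i-z^{-t_i}C_i'$ is a combination of $z^{-1},\dots,z^{-t_i}$. Thus

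$$\Phi=R-\sum_iz^{-t_i}C_i'$$

is a combination of $z^{-1},\dots,z^{-D}$. Both $R$ and every $z^{-t_i}C_i'$ are $O(z^{-\tau-1})$ at infinity. So $\Phi$ has the form required in Lemma 5.5.

*The remainder.* Apply Lemma 5.5 to $\Phi$. Let $C_i$ be the parallel connection of $C_i'$ and the filters $r_s/(z-p_s)$ for the indices $s$ assigned to node $i$. Its order is at most $\mu_i$. Properties (P1) and (P2) hold with $\delta'=\prod_s(z-p_s)$. ∎

### D. Proof of Theorem 3.2

**Sufficiency, part (ii).** Choose $\theta,f,l,l'$ by Lemma 5.4, and $\tau,\nu$ by Theorem 5.6. Condition (4) reads $\sum_i\mu_i\ge n+2D+1$, so

$$\nu\ge n+D\ge n+\tau .$$

We first design a single compensator $R$. Define the polynomials

$$\hat a(w)=w^na(1/w),\qquad\hat b(w)=w^{n+D}b(1/w),\qquad U=\hat a-\hat b,\qquad V=w^{\tau+1}\hat a .$$

Then $U(0)=1$ and $V(0)=0$. Let $\gamma=\gcd(U,V)$, normalized by $\gamma(0)=1$. The reciprocal of any root of $\gamma$ is a common root of $a$ and $b$, so it lies outside $\Omega$.

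By the Bézout identity, there are real polynomials $\hat d,\hat N$ with

$$U\hat d-V\hat N=\gamma,\qquad\deg\hat d<\deg V\le n+\tau+1,\qquad\deg\hat N<\deg U\le n+D .$$

Evaluation at zero gives $\hat d(0)=1$. Since $\nu\ge n+\tau$, both

$$d(z)=z^\nu\hat d(1/z)\qquad\text{and}\qquad N(z)=z^{D+\nu-\tau-1}\hat N(1/z)$$

are polynomials. The first is monic of degree $\nu$, and the second has degree at most $D+\nu-\tau-1$. The polynomial

$$X=(z^Da-b)\,d-aN$$

equals $z^{n+D+\nu}\gamma(1/z)$. It is thus monic of degree $n+D+\nu$ and has no root in $\Omega$.

These properties of $X$ survive small changes in the lower coefficients of $d$. After such a change, we may assume that $d$ is squarefree and $d(0)\ne0$. With $R=N/(z^Dd)$ we have

$$ad\,(1-T-R)=z^{-D}X .$$

Now take the filters given by Theorem 5.6, and write $E=R-\sum_iz^{-t_i}C_i$. The closed-loop polynomial (6) becomes

$$z^{2m-D}\,\pi\,\delta'\,X\cdot\Big(1+\frac{z^Dad}{X}\,E\Big).$$

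The rational function $z^Dad/X$ is proper and has no pole in the closed set $\Omega$, so it is bounded there. It does not depend on $\varepsilon$. By (P2), the last factor has no zero in $\Omega$ when $\varepsilon$ is small. The other factors have none either, so the controller is stabilizing. Node $i$ uses at most $c_i+2+\mu_i$ states, and idle states make up any difference.

**Necessity, part (i).** If the orders violate (3), Lemma 5.2 gives an unstable eigenvalue that is present for every choice of gains.

**Part (iii).** If $q$ satisfies (3), so does the constant vector with entries $\max_iq_i$. Hence $q^\star\ge\kappa$.

For the upper bound, take $c_i=\kappa$ and $\mu_i=2\lceil n/(2m)\rceil+4$. Then $\sum_i\mu_i\ge n+4m$, which gives (4). Since $\mu_i\le\lceil n/m\rceil+5$, part (ii) completes the proof. ∎

## VI. Conclusions

Stabilization over a strongly connected graph does not require each node to hold a copy of the plant state. Beyond the states that the fixed-mode test demands, $\lceil n/m\rceil+7$ states per node are enough, and the term $n/m$ is unavoidable in the worst case. On arbitrary directed graphs, $8n$ states per node are enough whenever any LTI distributed controller stabilizes the plant.

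Two questions remain open. The first is whether $\kappa+n/m$ can be replaced by $\max\{\kappa,n/m\}$, up to an additive constant. The second is how the least local order grows when a robustness margin is prescribed.

## Appendix I. The Proof of Proposition 3.3

Choose nodes $i,j$ such that the distance from $i$ to $j$ is $\ell=\operatorname{diam}\mathcal G$. Take a minimal realization of $(z-1)^{-n}$, with its only sensor at $i$ and its only actuator at $j$. The eigenvalue 1 has geometric multiplicity one, and $\Delta_{\{i\}}(1)=1$. Hence $\kappa=1$.

Consider a stabilizing controller of total order $q$. Write its transfer function from $y_i$ to $u_j$ as $N/\delta$, where $\delta=\det(zI-\mathbf S)$ has degree $q$. By (2), $y_i(k)$ cannot affect $u_j$ before time $k+\ell$, so $\deg N\le q-\ell$. The closed-loop polynomial is

$$\chi=(z-1)^n\delta-N .$$

Stability forces $N\ne0$, so $s=q-\ell+1\ge1$.

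Suppose that $s<n$. The $s$th derivative of $N$ is zero, so the nonzero polynomial $\chi^{(s)}$ vanishes at $z=1$. By the Gauss–Lucas theorem, the roots of $\chi^{(s)}$ lie in the convex hull of those of $\chi$, hence in the open unit disc. This is a contradiction. Therefore $q\ge n+\ell-1$. ∎

## Appendix II. The Proof of Theorem 3.4

### A. A Lemma on Determinants

Results of the following kind go back to Frobenius; see [17]. We include a proof of the form we need.

**Lemma A.1.** Let $Z$ be a square matrix over a field of characteristic zero whose graph of nonzero entries is strongly connected. Split its indices into two nonempty classes. Then $\det(I-\operatorname{diag}(\theta)Z)$ is not the product of a polynomial in the variables of one class and a polynomial in those of the other.

*Proof.* If it were, the formal series

$$\log\det(I-\operatorname{diag}(\theta)Z)=-\sum_{j\ge1}\frac1j\operatorname{tr}\big((\operatorname{diag}(\theta)Z)^j\big)$$

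would contain no monomial involving both classes.

Take a shortest directed cycle that meets both classes; one exists by strong connectivity. Divide it into maximal runs of vertices of one class. A chord closes a shorter cycle, so every chord points backward within one run.

Within the vertex set of the cycle, a run can therefore be entered only at its first vertex and left only at its last. Inside a run, one can advance only one step at a time. Hence no other cycle has exactly this vertex set.

The coefficient of the product of the cycle's variables is thus minus the product of the entries of $Z$ along the cycle. This is nonzero, a contradiction. ∎

### B. The Proof of Theorem 3.4

Necessity follows from Lemma 5.2. For sufficiency, we use reversed characteristic polynomials $\det(I-wM)$. A matrix $M$ has no unstable eigenvalue exactly when this polynomial has no root in the disc $\mathbb D=\{w:|w|\le1/\rho\}$.

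**Step I: an acyclic relay network.** In each strong component of $\mathcal G$, choose a root $r$ and define $\operatorname{prev}$ and $\operatorname{next}$ relative to it, as in Section V-B. Form a graph $\mathcal G'$ with two vertices $i^-,i^+$ for each node $i$, and with the edges

- $i^-\to\operatorname{next}(i)^-$ and $\operatorname{prev}(i)^+\to i^+$, for each $i$ that is not a root;
- $r^-\to r^+$, for each root $r$;
- $i^+\to j^-$, for each edge $(i,j)$ between different components.

This graph is acyclic. Moreover, $i^-$ reaches $j^+$ exactly when $i$ reaches $j$ in $\mathcal G$, the case $i=j$ included.

Take $n$ copies of $\mathcal G'$, and place a scalar register at every vertex. A *wire* is an edge of a copy, a connection from a scalar output of node $i$ to a copy of $i^-$, or a connection from a copy of $j^+$ to a scalar input of node $j$. Give every wire its own gain, and let $\theta$ now denote these gains. The next value of each register, and the current value of each input, is the weighted sum over its incoming wires.

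This is a controller (2) with local order $2n$. Its state matrix is nilpotent, and its transfer matrix $W(w;\theta)$ is polynomial in $w=1/z$. The reversed closed-loop polynomial is

$$\hat\chi(w;\theta)=\det\big(I-wA-wBW(w;\theta)H\big).$$

*Claim: for each $w_0\in\mathbb D$, the polynomial $\hat\chi(w_0;\cdot)$ is not identically zero.*

This is clear for $w_0=0$. Otherwise put $\lambda=1/w_0$. Apply Proposition 5.1 to the plant in which channel $j$ reads every $y_i$ such that $i$ reaches $j$. Given $\mathbb J$, let $\mathbb J'$ be the set of nodes that reach no node of $\mathbb J^c$. Then $\mathbb J'\subseteq\mathbb J$ and $\partial\mathbb J'=\emptyset$. The test matrix for $\mathbb J$ therefore has rank at least $n-\Delta_{\mathbb J'}(\lambda)\ge n$.

It follows that $\det(\lambda I-A-BKH)$ is a nonzero polynomial in the entries of $K$ that reachability permits. Its total degree is at most $n$, so it is nonzero at some such $K$ with at most $n$ nonzero entries. Route each of these entries through its own copy of $\mathcal G'$. This gives complex gains with $W(w_0;\theta)=K$, and proves the claim.

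**Step II: decomposition.** Form a graph $\Sigma$ on the scalar outputs, the registers and the scalar inputs. Its arcs are the wires, together with an arc from an input to an output whenever the plant's transfer function between them is nonzero. Let $\Sigma_1,\dots,\Sigma_{\bar s}$ be its strong components with more than one vertex. Number them so that no path leads to a component of larger index.

Let $Z_{e'e}(w)$ be the transfer function, at $\theta=0$, from the signal delivered by wire $e$ to the signal read by wire $e'$. Then

$$\hat\chi(w;\theta)=\hat\chi(w;0)\det(I-\operatorname{diag}(\theta)Z(w)). \tag{8}$$

The entry $Z_{e'e}$ is nonzero exactly when $e'$ follows $e$ in $\Sigma$, directly or across one plant arc. So (8) involves only wires that lie on cycles. We delete all wires that do not lie within some $\Sigma_s$.

Let $\mathcal X_s$ be the reachable subspace of the inputs in $\Sigma_1,\dots,\Sigma_s$, and let $\mathcal X_0=\{0\}$. The outputs of $\Sigma_s$ vanish on $\mathcal X_{s-1}$. The quotient $\mathcal X_s/\mathcal X_{s-1}$, of dimension $n_s$, thus carries a subsystem $(A^s,B^s,H^s)$ that realizes the plant's transfer matrix within $\Sigma_s$. We have $\sum_sn_s\le n$. Also $n_s\ge1$, because every cycle uses a plant arc.

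Connect the outputs of each $\Sigma_s$ to its inputs through any controller. The closed loop is then block triangular. Its diagonal blocks are the closed loops of the subsystems and the map induced by $A$ on $\mathbb R^n/\mathcal X_{\bar s}$. Registers outside the $\Sigma_s$ are idle.

By Step I, the induced map has no unstable eigenvalue. Also by Step I, no subsystem's factor of $\hat\chi$ vanishes identically in $\theta$ at a point of $\mathbb D$. It remains to stabilize each subsystem.

**Step III: a cascade along a longest path.** Fix $s$. Among the paths of wires in $\Sigma_s$ from an output to an input, choose one with the largest number $\ell$ of registers. Add a link with the same endpoints and transfer function $\phi\,w^\ell$, where $\phi$ is a new gain. The reversed polynomial of the subsystem becomes

$$U(w;\theta)+\phi V(w;\theta),\qquad U(0;\theta)=1,\quad V(0;\theta)=0 .$$

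It is an $n_s\times n_s$ determinant whose entries have degree at most $\ell+1$ in $w$. Hence $U$ and $V$ have degree at most $n_s(\ell+1)\le2n_s\ell$ in $w$.

Let $\gamma$ be the greatest common divisor of $U$ and $V$ in $\mathbb R[w,\theta]$. Suppose that $\gamma$ involves some gain. Since $U+\phi V$ is affine in each gain, $\gamma$ and its cofactor involve disjoint sets of gains, and $\gamma$ does not involve $\phi$. But $U+\phi V$ has the form (8), for a matrix whose graph is strongly connected because $\Sigma_s$ is. This contradicts Lemma A.1 over the field $\mathbb R(w)$.

So $\gamma$ depends only on $w$. Since it divides $U$, Step II shows that it has no root in $\mathbb D$. Normalize it by $\gamma(0)=1$.

By Gauss's lemma, $U/\gamma$ and $V/\gamma$ are coprime in $\mathbb R(\theta)[w]$. Clearing denominators in a Bézout identity shows that they remain coprime for all real $\theta$ outside a proper algebraic set. Fix such a $\theta$. There are then real polynomials $d,N$, of degree at most $2n_s\ell$, with

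$$Ud+VN=\gamma,\qquad d(0)=1 .$$

A real polynomial of degree at most $2n_s\ell$ is a product of $n_s\ell$ real polynomials of degree at most two. We may therefore write

$$d=\prod_{t=1}^\ell d_t,\qquad N=\prod_{t=1}^\ell N_t,\qquad\deg d_t,\ \deg N_t\le2n_s,\qquad d_t(0)=1 .$$

The filter $wN_t/d_t$ is strictly proper. It has a realization of order at most $2n_s+1$ with reversed characteristic polynomial $d_t$. Place it at the node that hosts the $t$th register of the chosen path, and connect these $\ell$ filters in series in place of the added link. This respects (2). The cascade has transfer function $w^\ell N/d$, so the reversed polynomial of the subsystem is

$$d\Big(U+\frac NdV\Big)=\gamma ,$$

which has no root in $\mathbb D$.

A path passes through at most two registers of any one node. After all subsystems have been treated, each node therefore has at most

$$2n+\sum_{s=1}^{\bar s}2(2n_s+1)\ \le\ 8n$$

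states, because $\bar s\le\sum_sn_s\le n$. ∎
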